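# Nearly Tight Bounds on Positive Features for Local Relative Positional Encodings in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

FourierLearner-Transformers (FLTs) add *local* relative positional encodings (RPEs) to linear attention. They linearize the mask with Fourier features and then linearize the exponential with positive features. We ask how few positive features any such construction can use. Consider $L$ tokens on an $\ell$-dimensional grid and a box window of radius $v$, between $256$ and half the side of the grid. Fix $\ell$, a nonzero mask height and a sufficiently small entrywise error. We prove that the answer is $\log^{2\ell}v\cdot\log L$, up to a power of $\log\log L$. Standard lower bounds give only the sum of these two factors. In contrast, FLT with an accurate real-valued mask and FAVOR+ features needs $\exp(\Omega(\log^\ell v))$ features as $v$ grows. Our techniques also show that, at any fixed error in $(0,1/7]$, the approximate nonnegative rank of the $N\times N$ greater-than matrix is $\log^3N$ up to a factor of $\log\log N$. The best earlier lower bound known to us is $\Omega(\log^2N)$.

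## 1 INTRODUCTION

Linear attention scales Transformers to long inputs by writing the attention matrix as a product of two thin feature matrices. The features are usually nonnegative, so that the normalized weights are probabilities (Katharopoulos et al., 2020; Choromanski et al., 2021). Their number $m$ controls the running time and, in causal models, the size of the recurrent state.

Relative positional encodings fit this scheme poorly, because even simple masks have nearly full rank. Choromanski et al. (2024) addressed this with FLT. They approximate the mask with $r$ random Fourier features, append these to the queries and keys, and apply a positive feature map of dimension $m$. Their best language model uses *local RPEs*. The basic local RPE adds a constant $C$ to the logit of every pair of tokens within distance $v$.

Their theory bounds $r$ but leaves $m$ open. For a box window in $\ell$ dimensions it can be made to give $r=O(\log^{2\ell}v\cdot\log L)$ at fixed height and accuracy (Sec. 3). The authors regard the factor $\log L$ as technical. Standard lower bounds are consistent with that view: they give $\Omega(\log^{2\ell}v)$ for resolving the edges of one window and $\Omega(\log L)$ for telling distant tokens apart, so the two costs might merely add.

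In this paper, we show that for positive features they multiply. All our bounds concern entrywise approximation at fixed error, with $\ell$ fixed. Our contributions are the following.

- We realize the *exponentiated* box mask with $O(e^{2|C|}\log^{2\ell}v\cdot\log L)$ positive features. For fixed $C\neq0$, applying FAVOR+ to an accurate real factorization of the mask needs a number that is at least polynomial in $v$ for sequences, and superpolynomial for $\ell\ge2$ (Sec. 4.1).
- Our main result is a lower bound that matches up to a power of $\log\log L$, for every fixed $C\ne0$, small enough error, and radii from $256$ to half the side of the grid. It extends to signed features with bounded cancellation. In a range of larger heights and smaller radii, a second proof loses only a factor $C+\log\log v$ and shows that $e^{2C}$ is also needed (Sec. 4.2).
- In a similar range, a spherical cutoff on a 3D grid costs $v^2\log L$ features at fixed height, up to factors logarithmic in $v$. We also nearly determine the approximate nonnegative rank of greater-than at error at most $1/7$ (Sec. 4.3).

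## 2 RELATED WORKS

**Linear attention with RPEs.** Liutkus et al. (2021) and FLT place the RPE inside the feature map. Luo et al. (2021) and Kim et al. (2026) use fast multiplication by the mask instead, which is outside our model. Wolfson and Wagner (2026) approximate the ALiBi bias by hashing positions. Opazo (2026) proves lower bounds for nonnegative kernel attention that arise from token content. Ours arise from positions alone.

**Approximate rank.** At constant error, Alon et al. (2013) place the approximate rank of the triangular matrix between $\Omega(\log^2N)$ and $O(\log^3N)$. Kashin et al. (2018) study this problem and its analogue for boxes. The quadratic lower bound can be certified by the Hilbert matrix, following Kwapień and Pełczyński (1970). Srinivasan and Yehudayoff (2023) use this certificate to find the asymptotic discrepancy of greater-than, and we use it too. We know of no stronger earlier bound for nonnegative factorizations. We do not settle the problem for unrestricted signed factorizations.

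**Equality and hashing.** Alon (2009) nearly determines the approximate rank of the identity by the polynomial method. Lalonde et al. (2021), refining Newman (1991), give nonnegative approximations of the identity and of sums of equality matrices. Our construction uses the same standard ideas, but bounds the collisions of all summands together, which saves a factor equal to their number.

**Tools.** We borrow the decomposition by the first differing digit from work on greater-than (Viola, 2015; Braverman and Weinstein, 2016). We also use the cut-and-paste inequality (Bar-Yossef et al., 2004) and the method of mixtures for martingales (de la Peña et al., 2004).

## 3 PRELIMINARIES

**Local RPEs.** Unless stated otherwise, the $L=S^\ell$ tokens occupy the grid $\mathcal G=\{0,\dots,S-1\}^\ell$. For an integer radius $v$, the box window is
$$W(x,y)=\mathbb I[\|x-y\|_\infty\le v].$$
The local RPE of height $C$ is the mask $CW$. Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$.

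**Definition 3.1 (Features for an RPE).** A *factorization of size $m$* is a matrix
$$B(x,y)=\sum_{t=1}^m a_t(x)b_t(y)$$
together with its real factors $a_t,b_t$. It is *positive* if all factors are nonnegative. Its *mass* is $\max_{x,y}\sum_t|a_t(x)b_t(y)|$. It *$\varepsilon$-realizes* a mask $\mathbf N$ if
$$e^{-\varepsilon}\le B(x,y)\,e^{-\mathbf N(x,y)}\le e^{\varepsilon}\qquad\text{for all }x,y.$$
We write $m_+(\mathbf N,\varepsilon)$ for the least size of a positive factorization that does so.

*Discussions.* With zero queries and keys, the target attention matrix is $\exp(\mathbf N)$. Any positive-feature attention that approximates it to relative error $e^{\pm\varepsilon}$ therefore uses at least $m_+(\mathbf N,\varepsilon)$ features, whether they are sampled or learned. Row normalization makes no difference, since it can be absorbed into $a$. Conversely, tensoring a factorization with content features gives RPE-enhanced attention.

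**The FLT guarantee.** Theorem 4.2 of Choromanski et al. (2024) approximates $\mathbf N$ within $\varepsilon$ in max norm, with probability $1-\delta$, using $r=O(c^2\varepsilon^{-2}\log(L/\delta))$ Fourier features. For the best sampling density, $c$ is the $L^1$ norm of the Fourier transform of the RPE function. This norm is infinite for an indicator. On integer positions, one can use a product of trapezoids with the same values, which gives $c=O_\ell(|C|\log^\ell v)$.

## 4 METHOD

All proofs are in Appendix A.

### 4.1 Efficient positive features for local RPEs

Call a matrix *blocky* if it has the form $\mathbb I[f(x)=g(y)]$ for partial label maps $f,g$. An indicator involving an undefined label is zero. Both $W$ and $1-W$ are sums of $K=O_\ell(\log^\ell v)$ expectations of random blocky matrices. Algorithm 1 hashes their labels.

> **Algorithm 1: hashed positive features**
>
> **Input:** a 0/1 matrix $P=\sum_{k=1}^K\mathbb E[E_k]$, where each $E_k$ is a random blocky matrix, and integers $T,Q$.
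>
> 1. For each $k\in[K]$ and $\tau\in[T]$, draw an independent copy of $E_k$, with label maps $f_{k\tau},g_{k\tau}$.
> 2. Draw independent uniformly random functions $h_{k\tau}$ from labels to $[Q]$.
> 3. For each $q\in[Q]$, output the features $a_{k\tau q}(x)=\frac1T\mathbb I[h_{k\tau}(f_{k\tau}(x))=q]$ and $b_{k\tau q}(y)=\mathbb I[h_{k\tau}(g_{k\tau}(y))=q]$.

**Theorem 4.1 (Upper bound).** Take any $L\ge2$ positions in $\mathbb Z^\ell$, $v\ge2$, $C\in\mathbb R$ and $\varepsilon,\delta\in(0,1]$. After rescaling and adding one constant feature, Algorithm 1 $\varepsilon$-realizes $CW$ with probability at least $1-\delta$, using
$$m=O_\ell\big(e^{2|C|}\varepsilon^{-3}\log^{2\ell}v\cdot\log(L/\delta)\big).$$

At fixed height and accuracy, this is the order that the FLT guarantee gives for the intermediate mask alone. Exponentiating that mask with FAVOR+ costs far more. Put
$$\gamma_v=\Big(\frac1\pi\sum_{k=2}^v\frac1k\Big)^{\ell}=\Theta_\ell(\log^\ell v).$$

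**Theorem 4.2 (Cost of FLT with FAVOR+).** Let $2\le v\le S/2$, $C\neq0$ and $\varepsilon\le2^{-\ell-1}|C|$. Fix real vectors $\mathbf q_x,\mathbf k_y$, of any dimension, with $|\mathbf q_x^\top\mathbf k_y-CW(x,y)|\le\varepsilon$ for all $x,y$. For standard Gaussian vectors $\mathbf g_t$, not necessarily independent, let
$$B(x,y)=\frac1m\sum_{t=1}^m e^{\mathbf g_t^\top\mathbf q_x-\|\mathbf q_x\|^2/2}\,e^{\mathbf g_t^\top\mathbf k_y-\|\mathbf k_y\|^2/2}.$$
If $B$ $\varepsilon$-realizes $CW$ with probability at least $1/2$, then $m\ge\frac14\exp(|C|(\gamma_v-5)/4)$.

### 4.2 Theoretical analysis of arbitrary feature maps

Our main theorem says that Algorithm 1 is nearly optimal.

**Theorem 4.3 (Lower bound at every height).** Let $256\le v\le S/2$. Suppose a real factorization of size $m$ and mass at most $\Lambda$, where $\Lambda\ge1$, satisfies $\|B-W\|_{\max}\le4^{-\ell}/8$. Then
$$m\Lambda^2=\Omega_\ell\left(\frac{\log^{2\ell}v\cdot\log L}{(\log\log L)^{2\ell+1}}\right).$$
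Consequently, for every $C\ne0$ there is $\varepsilon_0(C,\ell)>0$ such that $m_+(CW,\varepsilon)$ obeys the same bound for all $\varepsilon\le\varepsilon_0$, with a constant depending on $C$ and $\ell$.

The proof examines a corner of the window at about $\log^\ell v$ combinations of scales. A single feature can change substantially at only a few of them, so at some scale the features change little overall. Those small changes must still distinguish $L^{\Omega(1)}$ distant copies of the corner, and a rank argument limits how well they can do so.

For larger heights, a different proof gives a sharper bound.

**Theorem 4.4 (Lower bound for strong local RPEs).** Let $S\ge S_0(\ell)$, $2\le v\le\sqrt S$, $\ell+3\le C\le\frac1{10}\log S$ and $\varepsilon\le1$. Then
$$m_+(CW,\varepsilon)=\Omega_\ell\left(\frac{e^{2C}\log^{2\ell}v\cdot\log L}{C+\log\log v}\right).$$

This follows from a general direct-sum bound for positive factorizations, Theorem A.6.

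### 4.3 The shape of the window

The direct-sum bound also applies to other masks.

**Spherical cutoffs.** For molecular data, a natural local RPE is the rotation-invariant window $W^\circ(x,y)=\mathbb I[\|x-y\|_2\le v]$. Here $v$ is the cutoff radius in units of the spatial resolution. The factor $\log^6v$ for a cube becomes roughly $v^2$.

**Theorem 4.5.** Let $\ell=3$ and fix $\varepsilon\in(0,1]$. There are absolute constants $C_0,S_0$ such that, for $S\ge S_0$, $7\le v\le S^{1/10}$ and $C_0\le C\le\frac1{10}\log S$,
$$\Omega\left(\frac{e^{2C}v^2\log L}{C+\log v}\right)\le m_+(CW^\circ,\varepsilon)\le O\big(e^{2C}v^2\log^2v\cdot\log L\big).$$

**Causal masks.** Let $G_N(x,y)=\mathbb I[y\le x]$ for $x,y\in\{0,\dots,N-1\}$. Let $\operatorname{rank}^+_\varepsilon(G_N)$ be the least size of a positive factorization within $\varepsilon$ of $G_N$ in max norm.

**Theorem 4.6.** For fixed $\varepsilon\in(0,1/7]$,
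$$\Omega\left(\frac{\log^3N}{\log\log N}\right)\le\operatorname{rank}^+_\varepsilon(G_N)\le O(\log^3N).$$
Hence a private-coin protocol that compares two $n$-bit integers with error at most $1/7$ must communicate $3\log_2n-\log_2\log n-O(1)$ bits.

The earlier rank bound gives $2\log_2n-O(1)$ bits.

## 5 CONCLUSIONS

At fixed nonzero height and small fixed error, we have determined the number of positive features needed for box-shaped local RPEs on grids, up to doubly logarithmic factors. Hashing improves greatly on FLT with FAVOR+ as the radius grows, and no positive feature map improves much on hashing. These results are asymptotic, and we make no empirical claims.

## A OMITTED THEORETICAL RESULTS AND PROOFS

### A.1 Hashed features

**Lemma A.1.** Let $\eta,\rho,\delta\in(0,1]$. Run Algorithm 1 on an $L\times L$ matrix $P$ with
$$Q=\lceil6K/\eta\rceil,\qquad T=\lceil(\eta^{-1}+3\rho^{-2})\log_2(3L^2/\delta)\rceil.$$
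With probability at least $1-\delta$, the resulting matrix $B_0$ satisfies $|B_0-P|\le\eta+\rho P$ entrywise.

*Proof.* Fix $x,y$ and write $TB_0(x,y)=Y+Z$. Here $Y$ counts the pairs $(k,\tau)$ with equal labels, and $Z$ counts those with distinct labels and equal hashes.

The count $Y$ is a sum of independent Bernoulli variables with total mean $TP(x,y)$. It vanishes if $P(x,y)=0$. Otherwise the Chernoff bound gives $\mathbb P(|Y-T|\ge\rho T)\le2e^{-\rho^2T/3}$.

Given the labels, $Z$ is binomial with mean at most $KT/Q\le\eta T/6$. Hence $\mathbb P(Z\ge\eta T)\le(e/6)^{\eta T}\le2^{-\eta T}$. A union bound over $x,y$ finishes the proof. ∎

*Proof of Theorem 4.1.* An integer interval is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length. If $I(y)$ is a dyadic interval of fixed length $2^k$, or is empty, then $\mathbb I[x\in I(y)]$ is blocky with $f(x)=\lfloor x/2^k\rfloor$. So for arbitrary intervals $I(y)$ of length $O(v)$, this matrix is a sum of $O(\log v)$ blocky matrices.

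This applies to $W_d=\mathbb I[|x_d-y_d|\le v]$ for each coordinate $d$. Entrywise products of blocky matrices are blocky, so $W=\prod_dW_d$ is a sum of $O_\ell(\log^\ell v)$ of them.

For the complement, put $x'=\lfloor x_d/v\rfloor$ and $y'=\lfloor y_d/v\rfloor$. The part of $1-W_d$ with $|x'-y'|\le1$ is described by two intervals of length $O(v)$. The rest is
$$\mathbb I[|x'-y'|\ge2]=16\,\mathbb E\big[\xi_{x'}(1-\xi_{y'-1})(1-\xi_{y'})(1-\xi_{y'+1})\big],$$
where the $\xi_z$ are independent fair bits. The matrix inside the expectation is blocky. Therefore $1-W=\sum_d(1-W_d)\prod_{d'<d}W_{d'}$ is a valid input with $K=O_\ell(\log^\ell v)$.

Let $\lambda=e^{|C|}$. Take $P=W$ if $C\ge0$ and $P=1-W$ otherwise, so that
$$e^{CW}=e^{\min(C,0)}\big(1+(\lambda-1)P\big).$$
Replace $P$ by $B_0$, with $\eta=\varepsilon/(4\lambda)$ and $\rho=\varepsilon/4$. The relative error is at most $\lambda\eta+\rho=\varepsilon/2$, which suffices since $\varepsilon\le1$. The size is $1+KTQ=O(K^2\lambda^2\varepsilon^{-3}\log(L/\delta))$. ∎

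### A.2 The lower bound at every height

Let $n\ge2$ and $I=\{0,\dots,4^n-1\}^\ell$, with the uniform measure. Write each coordinate with $n$ base-4 digits, most significant first. For $k\in[n]^\ell$, a *cell of level $k$* is obtained by fixing the first $k_d-1$ digits of coordinate $d$, for every $d$. Let $u_k(i)$ be the cell of level $k$ containing $i$.

On digits, define $\chi=\mathbb I_{\{2\}}-\mathbb I_{\{0\}}$ and $\chi'=\mathbb I_{\{1\}}-\mathbb I_{\{3\}}$. Let $\chi_k(i)=\prod_d\chi(\text{digit }k_d\text{ of }i_d)$. For a cell $u$ of level $k$, put
$$D_uf=4^\ell\,\mathbb E[f\chi_k\mid u],\qquad\bar f_u=\mathbb E\big[|f|\,\big|\,u\big].$$
Define $D'_u$ in the same way from $\chi'$. Each of $D_uf$ and $D'_uf$ is a signed sum of $2^\ell$ averages of $f$. We read $0/0$ as $0$.

**Lemma A.2 (A feature changes at few scales).** For $f:I\to[-1,1]$ and $\delta\in(0,1]$,
$$\sum_{k\in[n]^\ell}\mathbb E_i\,\frac{(D_{u_k(i)}f)^2}{\bar f_{u_k(i)}}\le\Gamma\,(\mathbb E|f|+\delta),\qquad\Gamma=O_\ell\big(\log^\ell(n/\delta)\big).$$
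The same holds for $D'$.

*Proof.* For a cell $u$ of level $k$, let $c_u=\mathbb E[f\chi_k\mid u]/\bar f_u\in[-1,1]$. Define
$$F(i)=\sum_kc_{u_k(i)}\chi_k(i),\qquad V(i)=\sum_kc_{u_k(i)}^2.$$
Conditioning on the cells shows that the sum to be bounded is $16^\ell Z$, where
$$Z=\mathbb E[fF]=\mathbb E[|f|V].\tag{1}$$
We will show that $F^2$ is rarely much larger than $V+1$.

First consider a one-parameter sum $X=\sum_{k\le n}g_k\chi(\xi_k)$. Here the $\xi_k$ are independent uniform digits, $g_k$ depends only on earlier digits, and $|g_k|\le n^{\ell-1}$. With $\Sigma=\sum_kg_k^2$, successive conditioning gives $\mathbb E\,e^{\tau X-\tau^2\Sigma/2}\le1$ for every real $\tau$. Averaging over $\tau\sim\mathcal N(0,n^\ell)$ gives
$$\mathbb E\left[(1+n^\ell\Sigma)^{-1/2}\exp\frac{X^2}{2(\Sigma+n^{-\ell})}\right]\le1.$$
Since $\Sigma\le n^{2\ell}$, Markov's inequality yields
$$\mathbb P\big(X^2>A(\Sigma+n^{-\ell})\big)\le(2n^{3\ell})^{1/2}e^{-A/2}.\tag{2}$$

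Now build $F$ one coordinate at a time. Set $F_{k_1\dots k_\ell}(i)=c_{u_k(i)}$ and
$$F_{k_1\dots k_{d-1}}=\sum_{k_d=1}^nF_{k_1\dots k_d}\cdot\chi(\text{digit }k_d\text{ of }i_d),$$
so that the empty index gives $F$. The coefficient $F_{k_1\dots k_d}$ depends on $i_d$ only through its first $k_d-1$ digits. Thus (2) applies to each of these sums, conditionally on the other coordinates.

There are at most $\ell n^{\ell-1}$ sums. For a suitable $A=O_\ell(\log(n/\delta))$, all of them satisfy $X^2\le A(\Sigma+n^{-\ell})$ outside an event of probability $\delta n^{-\ell}$. Outside that event, the quantities $\Sigma_d=\sum_{k_1,\dots,k_d}F_{k_1\dots k_d}^2$ obey $\Sigma_{d-1}\le A(\Sigma_d+1)$. Hence $F^2\le A'(V+1)$ there, with $A'=(A+1)^\ell$.

We have $|F|\le n^\ell$ everywhere, so (1) and Cauchy–Schwarz give, with $\mu=\mathbb E|f|$,
$$Z\le\sqrt{\mu A'(Z+\mu)}+\delta\le\tfrac12(A'\mu+Z+\mu)+\delta.$$
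Therefore $Z\le(A'+1)\mu+2\delta$. The proof for $\chi'$ is identical. ∎

**Lemma A.3 (The identity needs many interacting terms).** Let $G\ge1$ and let $s\ge1$ be an integer. Let $U(p),V(p)\in[-G,G]^m$ for $p$ in a finite set $\mathcal P$. Suppose that for all $p,p'\in\mathcal P$:

1. $\big|U(p)^\top V(p')-\mathbb I[p=p']\big|\le1/8$.
2. Outside some set of at most $s$ indices, which may depend on $p,p'$, the numbers $|U_t(p)V_t(p')|$ sum to at most $1/8$.

Then $\log|\mathcal P|=O(s\log(2mG))$.

*Proof.* Round all coordinates toward zero to multiples of $1/(32mG)$, obtaining $\tilde U,\tilde V$. Each inner product changes by at most $1/16$, and property 2 is preserved.

Call a triple $(t,\alpha,\beta)$ *active* for $(p,p')$ if $\tilde U_t(p)=\alpha$, $\tilde V_t(p')=\beta$ and $|\alpha\beta|>1/(8s)$. Let $\mathcal A(p,p')$ be the set of active triples. By property 2, it has at most $2s$ elements, and the inactive terms have absolute sum at most $1/8+s/(8s)=1/4$. So the sum of $\alpha\beta$ over $\mathcal A(p,p')$ is within $7/16$ of $\mathbb I[p=p']$.

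It follows that $\mathbb I[p=p']=\Phi(\mathcal A(p,p'))$, where $\Phi$ tests whether this sum exceeds $1/2$. Möbius inversion writes $\Phi(\mathcal A)=\sum_{\mathcal A'\subseteq\mathcal A}c_{\mathcal A'}$. Hence
$$\mathbb I[p=p']=\sum_{|\mathcal A'|\le2s}c_{\mathcal A'}\,\mathbb I[\mathcal A'\subseteq\mathcal A(p,p')].$$
Each indicator on the right is a function of $p$ times a function of $p'$. There are at most $m(64mG^2+1)^2$ possible triples. Comparing ranks gives $|\mathcal P|\le(1+m(64mG^2+1)^2)^{2s}$. ∎

*Proof of Theorem 4.3.*

**Step 1: many copies of a corner.** Let $n=\lfloor\log_4\sqrt v\rfloor\ge2$ and $h=4^n$. Choose integer offsets $o_1,\dots,o_M\in[0,S-v-h]$ greedily, so that the difference of any two is at distance at least $h$ from $\{0,\pm2v\}$. There are at least $S/4$ candidates, and each choice excludes fewer than $6h$. So we obtain $M\ge\sqrt S/24$.

For $p\in[M]$ and $i,j\in I$, consider the rows and columns
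$$x_{p,i}=o_pe_1+i,\qquad y_{p,j}=o_pe_1+(v,\dots,v)+j.$$
On block $(p,p)$, the matrix $W$ equals $\prod_d\mathbb I[j_d\le i_d]$. On block $(p,p')$ with $p\ne p'$, its first-coordinate factor is $\mathbb I[-2v\le o_{p'}-o_p+j_1-i_1\le0]$, which is constant by the choice of offsets.

For a cell $u$, define
$$U_t(p)=D_u\,a_t(x_{p,\cdot}),\qquad V_t(p)=D'_u\,b_t(y_{p,\cdot}).$$
Then $U(p)^\top V(p')$ is the result of applying $D_u\otimes D'_u$ to block $(p,p')$ of $B$. This is a signed sum of $4^\ell$ averages of entries.

Applied to $W$, the same operation factors over coordinates. If $p\ne p'$, the first factor is $0$. If $p=p'$, every factor is $1$, because among the row and column digit pairs $(2,1),(2,3),(0,1),(0,3)$, only the first has $j_d\le i_d$. Since $\|B-W\|_{\max}\le4^{-\ell}/8$, property 1 of Lemma A.3 holds for *every* cell.

**Step 2: a cell where the features change little.** Discard features that vanish identically. The mass bound gives $\max|a_t|\cdot\max|b_t|\le\Lambda$, so we may rescale to have $|a_t|,|b_t|\le\sqrt\Lambda$. Put
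$$\mu_t=\mathbb E_{p,i}|a_t(x_{p,i})|+\frac{\sqrt\Lambda}m,\qquad\nu_t=\mathbb E_{p,j}|b_t(y_{p,j})|+\frac{\sqrt\Lambda}m.$$
Expanding $\sum_t\mu_t\nu_t$ gives four sums, each at most $\Lambda$. Hence $\sum_t\sqrt{\mu_t\nu_t}\le2\sqrt{m\Lambda}$.

Let $\bar a_t(p)$ and $\bar b_t(p)$ be the averages of $|a_t(x_{p,\cdot})|$ and $|b_t(y_{p,\cdot})|$ over $u$. Define
$$X_u(p)=\sum_t\sqrt{\frac{\nu_t}{\mu_t}}\,\frac{U_t(p)^2}{\bar a_t(p)},\qquad Y_u(p)=\sum_t\sqrt{\frac{\mu_t}{\nu_t}}\,\frac{V_t(p)^2}{\bar b_t(p)}.$$
Apply Lemma A.2, with $\delta=1/m$, to every $a_t(x_{p,\cdot})/\sqrt\Lambda$ and $b_t(y_{p,\cdot})/\sqrt\Lambda$. The average of $X_u(p)+Y_u(p)$ over a uniform level, a uniform cell of that level and a uniform $p$ is then at most $4\Gamma\sqrt{m\Lambda}/n^\ell$.

By averaging and Markov's inequality, there are a cell $u$ and a set $\mathcal P$ of at least $M/2$ blocks such that
$$X_u(p)+Y_u(p)\le\sigma:=8\Gamma\sqrt{m\Lambda}/n^\ell\qquad(p\in\mathcal P).$$

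**Step 3: few terms interact in this cell.** For $p,p'\in\mathcal P$, the AM–GM inequality and the mass bound give
$$\sum_t\frac{|U_t(p)V_t(p')|}{\sqrt{\bar a_t(p)\bar b_t(p')}}\le\frac{X_u(p)+Y_u(p')}2\le\sigma,\qquad\sum_t\bar a_t(p)\bar b_t(p')\le\Lambda.$$
By the first inequality, the indices with $\bar a_t(p)\bar b_t(p')\le(8\sigma)^{-2}$ contribute at most $1/8$ to $\sum_t|U_t(p)V_t(p')|$. By the second, at most $64\Lambda\sigma^2$ indices remain. Lemma A.3, with $s=\lceil64\Lambda\sigma^2\rceil$ and $G=2^\ell\sqrt\Lambda$, yields
$$\log(M/2)\le O_\ell\Big(\big(1+\Gamma^2m\Lambda^2/n^{2\ell}\big)\log(2m\Lambda)\Big).\tag{3}$$

We may assume $m\Lambda^2\le(\log L)^{2\ell+1}$, since otherwise the claim holds. Then $\log(2m\Lambda)=O_\ell(\log\log L)$ and $\Gamma=O_\ell((\log\log L)^\ell)$. For large $L$ we have $\log(M/2)=\Omega_\ell(\log L)$, so the term $1$ in (3) is absorbed. Since $n=\Theta(\log v)$, the bound follows. Bounded $L$ only affects the constant.

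**Step 4: positive realizations.** Suppose a positive $B$ $\varepsilon$-realizes $CW$, with $\varepsilon\le1$. Its mass equals its largest entry, which is at most $e^{|C|+1}$. Thus $(B-1)/(e^C-1)$ has a real factorization of size $m+1$ and mass $O_C(1)$. It is within $O_C(\varepsilon)$ of $W$, so the first part applies when $\varepsilon$ is small enough. ∎

### A.3 Witnesses and the cost of FAVOR+

**Definition A.4.** Let $\gamma>0$ and $\omega\ge1$. A real matrix $w$ on $I\times J$ is a *$(\gamma,\omega)$-witness* for a 0/1 matrix $H$ if:

- on the ones of $H$, its entries are nonnegative and sum to $1$;
- its negative entries have absolute sum at most $\omega$;
- $\|w\|_{\rm op}\sqrt{|I||J|}\le1/\gamma$.

The last condition implies that, for all complex $f,g$,
$$\Big|\sum_{i,j}w_{ij}f_ig_j\Big|\le\gamma^{-1}\big(\mathbb E_i|f_i|^2\,\mathbb E_j|g_j|^2\big)^{1/2}.\tag{4}$$

**Lemma A.5 (Hilbert witness).** For $v\ge2$ and $I=J=\{0,\dots,v-1\}^\ell$, the corner $H(i,j)=\prod_d\mathbb I[j_d\le i_d]$ has a $(\gamma_v,2^{\ell-1})$-witness with $\sum|w_{ij}|=2^\ell$.

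*Proof.* By Hilbert's inequality, the $v\times v$ matrix with entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. It is antisymmetric, and its positive entries sum to $v\sum_{k=2}^v1/k$. Divide by this sum and take the $\ell$-th tensor power. ∎

*Proof of Theorem 4.2.* Restrict to the rows $x=i$ and columns $y=(v,\dots,v)+j$, on which $W$ is the corner $H$. Pairing $[\mathbf q_x^\top\mathbf k_y]$ with the witness gives absolute value at least $|C|-2^\ell\varepsilon\ge|C|/2$. By (4), applied to each coordinate, this value is at most $(\mathbb E\|\mathbf q_x\|^2+\mathbb E\|\mathbf k_y\|^2)/(2\gamma_v)$.

So some pair has $\|\mathbf q_x\|^2+\|\mathbf k_y\|^2\ge|C|\gamma_v$. For this pair, $\mathbf z=\mathbf q_x+\mathbf k_y$ satisfies $\|\mathbf z\|^2\ge|C|\gamma_v-2(|C|+\varepsilon)$.

We have $B(x,y)=e^{\mathbf q_x^\top\mathbf k_y}Z$, where $Z=\frac1m\sum_te^{\mathbf g_t^\top\mathbf z-\|\mathbf z\|^2/2}$. Success requires $Z\ge e^{-2\varepsilon}$. Markov's inequality and subadditivity of the square root give
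$$\tfrac12\le e^\varepsilon\,\mathbb E\sqrt Z\le e^\varepsilon\sqrt m\,e^{-\|\mathbf z\|^2/8}.$$
Thus $m\ge\frac14e^{\|\mathbf z\|^2/4-2\varepsilon}$, and $\varepsilon\le|C|/4$ gives the claim. ∎

### A.4 A direct-sum bound for positive factorizations

**Theorem A.6.** Let $H$ have a $(\gamma,\omega)$-witness. Let $\zeta\in(0,1]$ and $\alpha\ge(1+\zeta)(1+\omega)$. Consider a positive factorization of size $m$ with blocks
$$B_{pp'}(i,j)=\sum_ta_t(p,i)\,b_t(p',j),\qquad p,p'\in[M].$$
Suppose that:

1. each $B_{pp}$ is at least $\alpha$ on the ones of $H$ and at most $1$ on its zeros;
2. $B_{pp'}(i,j)\,B_{p'p}(i,j)\le1$ for all $i,j$ and $p\ne p'$;
3. the average of all entries of $B$ is at most $\beta$.

Put $R=\alpha^2\gamma^2/\beta$ and $D=16(1+R)/\zeta$. If $M\ge D^2$, then
$$m\ge\frac{\zeta^3R\log M}{1536\log D}.$$

*Proof.* Let $s=\lfloor\log M/(2\log D)\rfloor\ge1$. It suffices to prove $m\ge\zeta^3Rs/384$, so assume $m\le Rs$.

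**Step 1: most diagonal blocks spread their weight.** Fix $(i,j)$ and let $z_t(p)=a_t(p,i)b_t(p,j)$. Pad this vector with $s$ zeros, so that its length is between $s$ and $(1+R)s$. For $p\ne p'$, Cauchy–Schwarz and condition 2 give the cut-and-paste inequality
$$\sum_t\sqrt{z_t(p)z_t(p')}\le\sqrt{B_{pp'}(i,j)B_{p'p}(i,j)}\le1.$$

Call $p$ *concentrated* if some $s$ coordinates of $z(p)$ sum to more than $\kappa=1+\zeta/2$. Consider all $p$ that are concentrated on one fixed set of $s$ coordinates. Restrict the vectors $\sqrt{z(p)}$ to that set and scale them down to norm $\sqrt\kappa$. Their pairwise inner products are at most $1$, so their distances are at least $\sqrt\zeta$. Comparing volumes, there are at most $(1+2\sqrt{\kappa/\zeta})^s\le(4/\sqrt\zeta)^s$ of them.

There are at most $(e(1+R))^s$ sets of $s$ coordinates. Hence at most $D^s\le\sqrt M$ blocks are concentrated, which is a fraction at most $1/D\le\zeta/16$.

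**Step 2: truncation preserves the pattern.** Put $\theta=24/(\zeta s)$ and $\varphi(z)=\theta z/(\theta+z)$. Define
$$F(i,j)=\mathbb E_p\sum_t\varphi\big(a_t(p,i)b_t(p,j)\big)\ge0.$$
On the zeros of $H$ we have $F\le1$, since $\varphi(z)\le z$.

Suppose $H(i,j)=1$ and $p$ is not concentrated. The coordinates of $z(p)$ outside the $s$ largest sum to at least $\alpha-\kappa$. Each is at most $\kappa/s\le\theta\zeta/16$, so each satisfies $\varphi(z)\ge(1-\zeta/16)z$. With Step 1, this gives $F(i,j)\ge(1-\zeta/8)(\alpha-\kappa)$. Therefore
$$\langle w,F\rangle\ge(1-\zeta/8)(\alpha-\kappa)-\omega\ge\zeta\alpha/8.\tag{5}$$
The last step uses $\alpha-1-\omega\ge\zeta\alpha/2$ and $\alpha\ge2$.

**Step 3: each truncated feature correlates weakly with $w$.** We use the classical identity $\operatorname{sech}(u/2)=\int_{\mathbb R}e^{\mathrm i\tau u}\operatorname{sech}(\pi\tau)\,d\tau$. Taking $u=\log(ab/\theta)$ gives
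$$\varphi(ab)=\frac{\sqrt\theta}2\int_{\mathbb R}\theta^{-\mathrm i\tau}a^{1/2+\mathrm i\tau}b^{1/2+\mathrm i\tau}\operatorname{sech}(\pi\tau)\,d\tau,$$
where both sides vanish if $ab=0$. The weight $\operatorname{sech}(\pi\tau)$ integrates to $1$, and the integrand separates $a$ from $b$. Apply (4) inside the integral, then Cauchy–Schwarz over $p$ and over $t$:
$$\langle w,F\rangle\le\frac{\sqrt\theta}{2\gamma}\sum_t\mathbb E_p\sqrt{\mathbb E_ia_t(p,i)\,\mathbb E_jb_t(p,j)}\le\frac{\sqrt\theta}{2\gamma}\Big(m\sum_t\mathbb Ea_t\,\mathbb Eb_t\Big)^{1/2}\le\frac{\sqrt{\theta m\beta}}{2\gamma}.$$
Combining this with (5) gives $m\ge\zeta^3Rs/384$. ∎

### A.5 Boxes, balls and causal masks

*Proof of Theorem 4.4.* Let $M=\lfloor S/(3v)\rfloor$. For $i,j\in\{0,\dots,v-1\}^\ell$, use the rows $3v(p-1)e_1+i$ and the columns $3v(p-1)e_1+(v,\dots,v)+j$. The diagonal blocks of $W$ are corners, and all other blocks vanish.

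Multiply a positive $\varepsilon$-realization by $e^{-\varepsilon}$. Conditions 1 and 2 of Theorem A.6 hold with $\alpha=e^{C-2}\ge2(1+2^{\ell-1})$, so we take $\zeta=1$ and the witness of Lemma A.5. The average entry is at most $1+e^C/M\le2$, so we take $\beta=2$.

Then $R=\Theta_\ell(e^{2C}\log^{2\ell}v)$ and $\log D=O_\ell(C+\log\log v)$. Finally, $D^2=O_\ell(S^{2/5}\log^{4\ell}S)\le M$ for large $S$, and $\log M=\Omega_\ell(\log L)$. ∎

*Proof of Theorem 4.5.* For the upper bound, split the rows into $(2v+1)^2$ classes according to $(x_1,x_2)$ modulo $2v+1$. Within a class, $y$ determines the only pair $(x_1,x_2)$ that can lie in its window. It also determines an interval of at most $2v+1$ admissible values of $x_3$.

So $W^\circ$, restricted to one class, is a sum of $O(\log v)$ blocky matrices. Apply the construction of Theorem 4.1 to each class, with row features that vanish outside it, and concatenate the results.

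For the lower bound, fix a smooth odd function $\psi$ that is supported on $[-6,6]$, nonnegative on $[0,6]$, and equal to $1$ on $[1,5]$. On $\mathbb R^3$ let
$$u(z)=\psi(v-\|z\|)/\|z\|.$$
This function is smooth and vanishes near the origin. It is nonnegative inside the ball of radius $v$ and nonpositive outside. Comparing lattice points with unit cubes shows that the shells $v-5\le\|z\|\le v-1$ and $v-6\le\|z\|\le v+6$ each contain $\Theta(v^2)$ lattice points. So the positive values of $u$ on $\mathbb Z^3$ sum to some $\sigma=\Theta(v)$, and the negative values have absolute sum $O(v)$.

The radial Fourier transform formula gives
$$|\hat u(\xi)|=\frac2{\|\xi\|}\Big|\int_0^\infty\psi(v-\rho)\sin(2\pi\|\xi\|\rho)\,d\rho\Big|\le\frac{2|\hat\psi(\|\xi\|)|}{\|\xi\|}=O\big((1+\|\xi\|)^{-4}\big).$$
The bound is uniform in $v$, because $\hat\psi$ is a fixed Schwartz function that vanishes at $0$. By Poisson summation, convolution with $u$ on $\mathbb Z^3$ has symbol $\sum_{k\in\mathbb Z^3}\hat u(\xi+k)$. Its operator norm is therefore $O(1)$.

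Let $I$ and $J$ be the lattice points of $[2v,3v)^3$ and $[0,5v)^3$. Every lattice point within distance $v+6$ of $I$ lies in $J$. Hence $w_{ij}=u(i-j)/(\sigma|I|)$ is a $(\gamma,\omega)$-witness for $W^\circ$ on $I\times J$, with $\gamma=\Theta(v)$ and $\omega=O(1)$.

Translate $I$ and $J$ by multiples of $5ve_1$ to obtain $M=\lfloor S/(5v)\rfloor$ copies. The off-diagonal blocks of $W^\circ$ vanish. For large enough $C_0$, Theorem A.6 applies as before with $\alpha=e^{C-2}$, $\zeta=1$ and $\beta=2$. Here $R=\Theta(e^{2C}v^2)$ and $D^2=O(S^{4/5})\le M$. ∎

*Proof of Theorem 4.6.* By the dyadic decomposition, $G_N$ is a sum of $O(\log N)$ blocky matrices. Lemma A.1 with $\eta=\rho=\varepsilon/2$ and $\delta=1/2$ gives the upper bound.

For the lower bound, take $M=\lfloor\sqrt N\rfloor$ consecutive blocks of length $M$. Each diagonal block of $G_N$ is a one-dimensional corner, so Lemma A.5 gives $\gamma=\Theta(\log N)$ and $\omega=1$. For $p\ne p'$, one of $B_{pp'}(i,j)$ and $B_{p'p}(i,j)$ is at most $1/7$, and the other is at most $8/7$.

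Multiply $B$ by $7/\sqrt8$. Theorem A.6 then applies for large $N$ with $\alpha=6/\sqrt8>2.12$, $\zeta=0.06$ and $\beta=\sqrt8$. Since $R=\Theta(\log^2N)$, the rank bound follows.

Private-coin communication with error $\varepsilon$ is at least $\log_2\operatorname{rank}^+_\varepsilon$ (Krause, 1996), because the probability of each accepting transcript is a nonnegative matrix of rank at most one. Taking $N=2^n$ finishes the proof. ∎

### A.6 Discussions on the theoretical results

**The contrast assumption.** For $\omega=1$, the requirement $\alpha>2$ in Theorem A.6 cannot be replaced by any smaller threshold. Hashing gives a positive factorization $\tilde I$ of size $O(\eta^{-2}\log M)$ with unit diagonal and all other entries at most $\eta$. The blocks $B_{pp'}=(H+\tilde I_{pp'})/(1+\eta)$ satisfy conditions 1–3 with $\alpha=2/(1+\eta)$ and $\beta=2$, yet the costs of $H$ and $\tilde I$ only add. Theorem 4.3 reaches small heights by using small error instead.

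**The remaining gaps.** We do not remove the factor $\log D$ in Theorem A.6. A logarithmic loss of the same kind appears in the bound of Alon (2009) for the identity. For signed features, Theorem 4.3 shows that saving a power of $\log L$ requires mass that grows as a power of $\log L$. It does not decide whether such a saving exists.

**Scope.** The lower bounds concern feature maps that are accurate on every entry. They do not apply to average-error guarantees, or to algorithms that apply the mask by other means, such as prefix sums or fast Fourier transforms.
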